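# A Short Proof of the Coerciveness of the EP and Implicit Lagrangian Merit Functions over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen proved that the EP merit functions and the implicit Lagrangian merit function of a symmetric cone complementarity problem are coercive in two cases. In the first, the underlying mapping is affine and its linear part has the $P$-property. In the second, the mapping is continuous and has the uniform Jordan $P$-property; for the implicit Lagrangian they then also assumed Lipschitz continuity or an asymptotic angle condition. We give a short proof of all these results. The norm of each complementarity function involved dominates a positive multiple of the squared norm of the natural residual, and the natural residual is coercive in both cases. The proof also shows that the additional assumption for the implicit Lagrangian can be dropped.

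**Keywords** Symmetric cone complementarity problem · Euclidean Jordan algebra · Natural residual · EP merit functions · Implicit Lagrangian · Coerciveness

## 1 Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F:\mathbb V\to\mathbb V$ be continuous. The symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

Nonlinear, second-order cone and semidefinite complementarity problems all have this form. Many methods for (1) minimize a merit function $f$, and their iterates stay in a level set of $f$. One therefore wants $f$ to be *coercive*, meaning that $f(\zeta)\to+\infty$ as $\|\zeta\|\to+\infty$; see [1].

Write $z_+$ and $z_-$ for the projections of $z$ onto $\mathcal K$ and $-\mathcal K$. The EP functions, due to Evtushenko and Purtov [2] and carried over to symmetric cones by Kong and Xiu [3], are

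$$\phi_\alpha(x,y):=-x\circ y+\frac1{2\alpha}[(x+y)_-]^2,\qquad 0<\alpha\le1, \tag{2}$$

$$\phi_\beta(x,y):=-x\circ y+\frac1{2\beta}\big[(x_-)^2+(y_-)^2\big],\qquad 0<\beta<1. \tag{3}$$

The implicit Lagrangian of Mangasarian and Solodov [4], in the vector-valued form of Kong, Tunçel and Xiu [5], is

$$\phi_{\rm MS}(x,y):=x\circ y+\frac1{2\alpha}\Big\{[(x-\alpha y)_+]^2-x^2+[(y-\alpha x)_+]^2-y^2\Big\}, \tag{4}$$

where now $\alpha>0$ and $\alpha\ne1$. We denote by $f_\alpha$, $f_\beta$ and $f_{\rm MS}$ the merit functions $\zeta\mapsto\frac12\|\phi(\zeta,F(\zeta))\|^2$ obtained from (2), (3) and (4).

Extending results of Tseng [6] and of Kanzow and Fukushima [7], Pan and Chen [8] studied these functions under two hypotheses, whose terms are defined in Sect. 2:

- **(H1)** $F(\zeta)=L(\zeta)+b$, where $L$ is linear and has the $P$-property.
- **(H2)** $F$ is continuous and has the uniform Jordan $P$-property.

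They proved that $f_\alpha$ and $f_\beta$ are coercive under either hypothesis, and that $f_{\rm MS}$ is coercive under (H1) [8, Theorems 3.1, 3.2 and 4.1]. For $f_{\rm MS}$ under (H2), they assumed in addition that $F$ is Lipschitz continuous or satisfies an angle condition [8, Theorem 4.2]. Their proofs use the Peirce decomposition, a lemma of [3] on the Peirce components of a projection, eigenvalue perturbation inequalities, and a case analysis of unbounded sequences for each of the four theorems.

We prove that **each of (H1) and (H2) by itself makes $f_\alpha$, $f_\beta$ and $f_{\rm MS}$ coercive** (Theorems 4.1 and 5.1). The proof works with the natural residual

$$r(x,y):=x-(x-y)_+$$

and has two steps. First, under (H1) or (H2), a bound on $r=r(\zeta,F(\zeta))$ gives a bound on $\zeta$. Under (H2) this follows at once by comparing the values of $F$ at $\zeta$ and at the point $r$ itself. Second, each function $\phi$ in (2)–(4) satisfies $\|\phi(x,y)\|\ge\kappa\|r(x,y)\|^2$ for some constant $\kappa>0$. Only the basic facts listed in Sect. 2 are used.

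Several ingredients have precedents. Comparing the implicit Lagrangian with the squared residual goes back to Luo, Mangasarian, Ren and Solodov [9] for the orthant and to Peng [10] for variational inequalities. For symmetric cones, see [8, Lemma 4.2] and the error bounds in [5, 11]. Lemma 5.1 is thus a direct proof of a known type of estimate. Bi, Pan and Chen [12] compared the Fischer–Burmeister function with the residual.

The homogeneity argument under (H1) is the standard one for $R_0$ problems, and subtracting the residual to obtain a complementary pair is standard in the theory of error bounds [1]. Qu, Wang and Zhang [13] showed that the generalized D-gap function of a strongly monotone variational inequality has bounded level sets; our result under (H2) is a nonmonotone counterpart for symmetric cones. Identity (8) below and the idea of testing an EP function against a primitive idempotent both occur in [8]. There the idempotent is taken from a Jordan frame of $x$, whereas we take it from a frame of $r(x,y)$. We have not found the resulting Lemma 4.1, or the coerciveness of $f_{\rm MS}$ under (H2) alone, in earlier work.

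Throughout, $x\succeq y$ and $y\preceq x$ mean that $x-y\in\mathcal K$.

## 2 Preliminaries

The following standard facts can be found in [14, Chaps. II–IV]. The algebra $\mathbb V$ need not be simple. Let $e$ be its unit and $q$ its rank. As in [8], we use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, which satisfies $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. The cone $\mathcal K$ is closed, convex and self-dual. By bilinearity, there is a constant $M$ such that $\|x\circ y\|\le M\|x\|\|y\|$ for all $x,y$.

Every $z\in\mathbb V$ has a spectral decomposition $z=\sum_{j=1}^q\lambda_jc_j$. Here the $\lambda_j$ are the eigenvalues of $z$, and the $c_j$ form a Jordan frame: they are primitive idempotents with sum $e$, and $c_i\circ c_j=0$ for $i\ne j$. We have

$$c_j\in\mathcal K,\quad \|c_j\|=\langle e,c_j\rangle=1,\quad z\circ c_j=\lambda_jc_j,\quad \operatorname{tr}z=\sum_j\lambda_j,\quad \|z\|^2=\sum_j\lambda_j^2.$$

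Moreover, $z\in\mathcal K$ if and only if all $\lambda_j\ge0$. Two elements *operator commute* if the operators of multiplication by them commute. This is the case for linear combinations of one Jordan frame.

The projections are $z_+=\sum_j\max\{\lambda_j,0\}c_j$ and $z_-=\sum_j\min\{\lambda_j,0\}c_j$. They are nonexpansive and positively homogeneous, and $z=z_++z_-$ with $z_+\circ z_-=0$. Since $\|z_+\|$ is the distance from $z$ to $-\mathcal K$,

$$\|z_+\|\le\|z+w\|\qquad\text{for all } w\in\mathcal K. \tag{5}$$

The next two notions come from [15, 16].

**Definition 2.1** A linear map $L:\mathbb V\to\mathbb V$ has the *$P$-property* if $\zeta=0$ is the only element such that $\zeta$ and $L(\zeta)$ operator commute and $\zeta\circ L(\zeta)\in-\mathcal K$.

**Definition 2.2** A map $F:\mathbb V\to\mathbb V$ has the *uniform Jordan $P$-property* if, for some $\rho>0$,

$$\lambda_{\max}\big[(\zeta-\xi)\circ(F(\zeta)-F(\xi))\big]\ge\rho\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi\in\mathbb V. \tag{6}$$

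In [8], inequality (6) is required in at least one simple component of $\mathbb V$. This is the same condition, because the eigenvalues of an element are those of its components taken together.

## 3 Coerciveness of the Natural Residual

Given $x,y\in\mathbb V$, put $r:=r(x,y)$, $u:=(x-y)_+$ and $v:=-(x-y)_-$. Then $u$ and $v$ share a Jordan frame, and

$$x=r+u,\qquad y=r+v,\qquad u,v\in\mathcal K,\qquad u\circ v=0. \tag{7}$$

In particular, $x\succeq r$ and $y\succeq r$. Expanding $(x-r)\circ(y-r)=0$ gives

$$x\circ y=r\circ(x+y)-r^2. \tag{8}$$

**Proposition 3.1** *Under (H1) or (H2), $\|r(\zeta,F(\zeta))\|\to+\infty$ as $\|\zeta\|\to+\infty$.*

*Proof* Assume (H1). If $r(\zeta,L(\zeta))=0$, then (7) gives $\zeta=u$ and $L(\zeta)=v$. These elements operator commute and their product is zero, so $\zeta=0$. Hence the continuous function $\|r(\zeta,L(\zeta))\|$ has a minimum $\mu>0$ on the unit sphere. By nonexpansiveness of the projection and positive homogeneity,

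$$\|r(\zeta,F(\zeta))\|\ge\|r(\zeta,L(\zeta))\|-\|b\|\ge\mu\|\zeta\|-\|b\|.$$

Assume (H2). Write $\zeta=r+u$ and $F(\zeta)=r+v$ as in (7), and apply (6) with $\xi=r$. Since $u\circ v=0$,

$$\rho\|u\|^2\le\lambda_{\max}\big[u\circ(r+v-F(r))\big]=\lambda_{\max}\big[u\circ(r-F(r))\big]\le M\|u\|\,\|r-F(r)\|.$$

Therefore

$$\|\zeta\|\le\|r\|+(M/\rho)\,\|r-F(r)\|.$$

As $F$ is continuous, the right-hand side is bounded whenever $r$ is bounded. □

## 4 Coerciveness of $f_\alpha$ and $f_\beta$

We treat the two EP functions together by testing them against the idempotents that belong to the extreme eigenvalues of the residual.

**Lemma 4.1** *Let $\phi=\phi_\alpha$ and $\theta=\alpha/2$, or let $\phi=\phi_\beta$ and $\theta=\beta$. Then, for all $x,y\in\mathbb V$,*

$$\|\phi(x,y)\|\ge\frac{\theta(1-\theta)}{2q}\,\|r(x,y)\|^2.$$

*Proof* Note that $0<\theta<1$. Write $\phi$ for $\phi(x,y)$, and let $p:=\phi+x\circ y$ be the penalty term in (2) or (3). Put

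$$t:=\max\{0,-\lambda_{\min}(r)\},\qquad s:=\max\{0,\lambda_{\max}(r)\}.$$

We claim that

$$p+t(x+y)\succeq-\theta t^2e\qquad\text{and}\qquad p\preceq(t^2/\theta)\,e. \tag{9}$$

For real $\tau$ and $\gamma>0$, completing the square gives $\min\{\tau,0\}^2/(2\gamma)+t\tau\ge-\gamma t^2/2$. Applied to the eigenvalues of any $z\in\mathbb V$, this yields

$$(z_-)^2/(2\gamma)+tz\succeq-(\gamma t^2/2)\,e.$$

For $\phi_\alpha$, take $\gamma=\alpha$ and $z=x+y$. For $\phi_\beta$, take $\gamma=\beta$ and add the inequalities for $z=x$ and $z=y$. This proves the first half of (9). Next, $x,y\succeq r\succeq-te$, so $(x_-)^2,(y_-)^2\preceq t^2e$ and $[(x+y)_-]^2\preceq4t^2e$. This proves the second half.

Let $c$ belong to a Jordan frame of $r$, with $r\circ c=\lambda c$. By (8),

$$\langle\phi,c\rangle=\langle p-\lambda(x+y),c\rangle+\lambda^2. \tag{10}$$

If $t>0$, take $\lambda=-t$ in (10). The first half of (9) gives

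$$\|\phi\|\ge\langle\phi,c\rangle\ge(1-\theta)t^2.$$

If $s>0$, take $\lambda=s$. Then $\langle x+y,c\rangle\ge2\langle r,c\rangle=2s$, and the second half of (9) gives

$$-\|\phi\|\le\langle\phi,c\rangle\le t^2/\theta-s^2.$$

Thus $t^2\le\|\phi\|/(1-\theta)$ and $s^2\le\|\phi\|+t^2/\theta$; these bounds are trivial when $t=0$ or $s=0$, respectively. Both $t^2$ and $s^2$ are therefore at most $2\|\phi\|/[\theta(1-\theta)]$. Since $\|r\|^2\le q\max\{s^2,t^2\}$, the lemma follows. □

**Theorem 4.1** *Let $0<\alpha\le1$ and $0<\beta<1$. Under (H1) or (H2), $f_\alpha$ and $f_\beta$ are coercive.*

*Proof* Combine Lemma 4.1 with Proposition 3.1. □

## 5 Coerciveness of $f_{\rm MS}$

For the implicit Lagrangian it suffices to estimate the trace.

**Lemma 5.1** *Let $\alpha>0$, $\alpha\neq1$. Then, for all $x,y\in\mathbb V$,*

$$\|\phi_{\rm MS}(x,y)\|\ge\frac{1-\min\{\alpha,1/\alpha\}}{\sqrt q}\,\|r(x,y)\|^2.$$

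*Proof* Write $\psi_\alpha$ for the right-hand side of (4). Using $(-z)_+=-z_-$ and $(z_+)^2+(z_-)^2=z^2$, we find

$$\psi_\alpha+\psi_{1/\alpha}=2x\circ y+\frac1{2\alpha}\Big\{(x-\alpha y)^2+(y-\alpha x)^2-(1+\alpha^2)(x^2+y^2)\Big\}=0.$$

So we may assume that $\alpha<1$. By (5) and (7),

$$\|(x-\alpha y)_+\|\le\|x-\alpha y+\alpha v\|=\|x-\alpha r\|,$$

and likewise $\|(y-\alpha x)_+\|\le\|y-\alpha r\|$. Taking traces in (4) and (8), we obtain

$$\operatorname{tr}\psi_\alpha\le\langle x,y\rangle-\langle r,x+y\rangle+\alpha\|r\|^2=-(1-\alpha)\|r\|^2.$$

The lemma follows, since $|\operatorname{tr}\psi_\alpha|\le\sqrt q\,\|\psi_\alpha\|$. □

**Theorem 5.1** *Let $\alpha>0$, $\alpha\ne1$. Under (H1) or (H2), $f_{\rm MS}$ is coercive.*

*Proof* Combine Lemma 5.1 with Proposition 3.1. □

This completes the proof of the four theorems of [8] quoted in Sect. 1. We next check that Theorem 5.1 is strictly stronger than [8, Theorem 4.2]. In a simple algebra, the angle condition of that theorem requires

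$$\limsup_{k\to\infty}\frac{\langle\zeta^k,F(\zeta^k)\rangle}{\|\zeta^k\|\,\|F(\zeta^k)\|}>0$$

whenever $\lambda_{\max}(\zeta^k)$ and $\lambda_{\max}(F(\zeta^k))$ both tend to $+\infty$.

**Example 5.1** Let $\mathbb V$ be simple of rank $q\ge2$, let $c_1,c_2$ be distinct members of a Jordan frame, and set

$$F(\zeta):=\zeta+\langle c_2,\zeta\rangle^3c_2.$$

Then $\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge\|\zeta-\xi\|^2$. Since $\lambda_{\max}(z)\ge(\operatorname{tr}z)/q$, hypothesis (H2) holds with $\rho=1/q$. The map is not Lipschitz continuous, because $F(kc_2)=(k+k^3)c_2$. For $\zeta^k=k^2c_1+kc_2$ we have $F(\zeta^k)=k^2c_1+(k+k^3)c_2$. Both largest eigenvalues tend to $+\infty$, while the quotient above is at most $(2k^4+k^2)/k^5\to0$. Hence the angle condition fails as well.

The remaining growth statements of [8], namely Theorem 4.3 and Corollary 4.1 there, also follow without the additional assumption. They concern the function $R_\gamma(\zeta):=\frac12\|r(\zeta,F(\zeta)/\gamma)\|^2$.

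**Corollary 5.1** *Assume (H1) or (H2), and let $\gamma>0$. Then $R_\gamma$ is coercive. If $f$ is any of $f_\alpha$, $f_\beta$, $f_{\rm MS}$ and $0\le\sigma<1$, then $f(\zeta)/R_\gamma(\zeta)^{1+\sigma}\to+\infty$ as $\|\zeta\|\to+\infty$.*

*Proof* The map $F/\gamma$ satisfies the same hypothesis as $F$, so $R_\gamma$ is coercive by Proposition 3.1. In the notation of (7), $(u-v/\gamma)_+=u$, and hence $r(x,r+v/\gamma)=r$. Since $y/\gamma$ differs from $r+v/\gamma$ by $(1/\gamma-1)r$, nonexpansiveness gives

$$\|r(x,y/\gamma)\|\le\big(1+|1/\gamma-1|\big)\|r(x,y)\|.$$

Lemmas 4.1 and 5.1 now show that $f\ge\kappa R_\gamma^2$ for some $\kappa>0$, and the assertion follows. □

## 6 Conclusions

Each of the merit functions $f_\alpha$, $f_\beta$ and $f_{\rm MS}$ dominates a positive multiple of the fourth power of the norm of the natural residual, whatever the mapping $F$. Their coerciveness therefore follows from that of the residual. The residual is coercive when $F$ is affine with a linear part having the $P$-property, and when $F$ is continuous with the uniform Jordan $P$-property. This recovers the coerciveness theorems of Pan and Chen, and removes their Lipschitz or angle condition for the implicit Lagrangian.
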